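\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\E}{\mathrm{E}}

\title{Proving posterior propriety in capture-recapture models by summing over abundance first}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Improper priors for animal abundance $N$ are common in ecology, and they can be used only when the posterior has finite mass. Gopalaswamy and Delampady (2016) gave conditions for this in the capture-recapture models $M_0$ and $M_h$, under the discrete uniform prior and the scale prior. Their proofs estimate the right tail of the posterior with Stirling's formula. In this note we prove both of their theorems without any asymptotic estimate. We sum over $N$ before integrating over the capture parameters. The sum is a negative binomial series, and elementary inequalities between capture probabilities then finish the argument. The same calculation shows that their sufficient condition for $M_h$ under the uniform prior is also necessary, whatever the data.
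\end{abstract}

\section{Introduction}

Ecologists who know little about the size $N$ of a population often give it the discrete uniform prior ($\propto 1$) or the scale prior ($\propto 1/N$). Neither is a probability distribution, so the propriety of the posterior has to be checked. Such a check is more likely to be made if it is easy.

Drawing on \citet{kahn} and \citet{york}, \citet{link} warned that the uniform prior can fail this check, and advised using the scale prior. \citet{gd} responded with two theorems, for the models $M_0$ and $M_h$ of \citet{otis}. In each case they integrate out the capture parameters, reach a ratio of gamma functions in $N$, and find its rate of decay. For $M_h$ they must first bound products of rising factorials, because the integral is not evaluated in closed form. Tail comparison is also the textbook route; see \citet[Exercise 5.1]{robert} for one occasion and the scale prior.

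The opposite order of calculation is familiar from work on computation. It is known that, given the capture parameters, the number of unseen animals has a negative binomial posterior under these priors \citep{fienberg,king}. \citet[Web Appendix B]{aleshin} tabulate the resulting sums over $N$, and their table is the closest earlier work to our method. For the scale prior the sum returns the conditional likelihood of \citet{sanathanan}, up to a constant. None of these identities is new here. Our contribution is to show that they reduce both propriety theorems to a few lines. We:
\begin{enumerate}
\item Write the $M_0$ and $M_h$ likelihoods in one form and sum that form over $N$.
\item Deduce both theorems of \citet{gd}, for all data sets, including the one in which no animal is caught.
\item Prove the converse of their $M_h$ theorem for the uniform prior.
\end{enumerate}

\section{Methods}

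A closed population is sampled on $K\ge1$ occasions. Suppose that $m\ge0$ distinct animals are caught (this number is $M_{K+1}$ in \citealp{gd}), and that the $i$th of them is caught $y_i$ times, where $1\le y_i\le K$. Let $n=\sum_{i=1}^m y_i$ be the number of captures and $r=n-m$ the number of recaptures. Then $r\ge0$ and $n\le Km$.

\subsection{Comparing the $M_0$ and $M_h$ likelihoods}

In $M_0$ every animal has capture probability $p$ on each occasion, and we put $\theta=p$. In $M_h$ each animal draws its own capture probability from a Beta$(\alpha,\beta)$ distribution, and we put $\theta=(\alpha,\beta)$. In both models the capture histories are independent and identically distributed given $\theta$. We use three probabilities for a single animal, with the notation $(x)_k=x(x+1)\cdots(x+k-1)$ and $(x)_0=1$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{clcc}
\hline
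 & Event & $M_0$ & $M_h$\\
\hline
$\mu$ & caught on a given occasion & $p$ & $\alpha/(\alpha+\beta)$\\
$P$ & caught at least once & $1-(1-p)^K$ & $1-(\beta)_K/(\alpha+\beta)_K$\\
$h_i$ & has the $i$th observed history & $p^{y_i}(1-p)^{K-y_i}$ & $(\alpha)_{y_i}(\beta)_{K-y_i}/(\alpha+\beta)_K$\\
\hline
\end{tabular}
\end{center}

\noindent With $H=h_1\cdots h_m$ (and $H=1$ if $m=0$), the likelihoods (3) and (7) of \citet{gd} both read
\begin{equation}\label{lik}
L(N,\theta)=\binom Nm(1-P)^{N-m}H,\qquad N\ge m .
\end{equation}
The event of being caught at least once is the union of $K$ events of probability $\mu$, and it contains each observed history. Hence
\begin{equation}\label{ineq}
\mu\le P\le K\mu,\qquad H\le P^m .
\end{equation}

The joint prior is $\pi_1(\theta)\pi_2(N)$. For $M_0$ we take $p\sim\mathrm{Beta}(a,b)$. For $M_h$ we take $\alpha$ and $\beta$ to be independent gamma variables with shapes $a$ and $b$ and the same scale $c$. Here $a,b,c>0$. By the standard relation between the gamma and beta distributions, \emph{$\mu$ has a $\mathrm{Beta}(a,b)$ prior in both models}.

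\subsection{Summing the likelihood over $N$}

Write $\E$ for expectation over $\theta$ under $\pi_1$. The posterior of $N$ is proper exactly when the positive quantity
\[
Z=\sum_N\pi_2(N)\,\E[L(N,\theta)]=\E\Bigl[\sum_N\pi_2(N)L(N,\theta)\Bigr]
\]
is finite. The interchange is valid because all terms are nonnegative. We write $Z_U$ for the uniform prior on $N\ge0$ and $Z_S$ for the scale prior on $N\ge1$.

\paragraph{The negative binomial series.}
Differentiate $\sum_{N\ge0}x^N=(1-x)^{-1}$ a total of $m$ times, divide by $m!$, and put $x=1-P$. This gives
\begin{equation}\label{series}
\sum_{N\ge m}\binom Nm(1-P)^{N-m}=\frac1{P^{m+1}} .
\end{equation}

\paragraph{The uniform prior.}
By (\ref{lik}) and (\ref{series}),
\begin{equation}\label{ZU}
Z_U=\E\Bigl[\frac{H}{P^{m+1}}\Bigr].
\end{equation}

\paragraph{The scale prior.}
If $m\ge1$, then $\frac1N\binom Nm=\frac1m\binom{N-1}{m-1}$, so (\ref{series}) applies with $m-1$ in place of $m$. If $m=0$, the sum is $\sum_{N\ge1}(1-P)^N/N=-\log P$. Using (\ref{ineq}), we obtain
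\begin{equation}\label{ZS}
\begin{aligned}
Z_S&=\frac1m\,\E\Bigl[\frac H{P^m}\Bigr]\le\frac1m &&\text{if } m\ge1,\\
Z_S&=\E[-\log P]\le\E[-\log\mu]<\infty &&\text{if } m=0 .
\end{aligned}
\end{equation}
The last expectation is finite because $\mu^{a-1}\log\mu$ is integrable at $0$. So the scale prior always gives a proper posterior, in either model.

\subsection{Establishing propriety for the $M_0$ model}

\noindent{\bf Theorem 1} \citep{gd}. In model $M_0$ with a Beta$(a,b)$ prior on $p$, the uniform prior yields a proper posterior for $N$ if and only if $r+a>1$, and the scale prior does so if and only if $r+a>0$.

\medskip
\noindent{\bf Proof.} The idea is to replace $P$ by $p$ in (\ref{ZU}), which changes $Z_U$ by a bounded factor. Appendix 6.1 gives the details.

\subsection{Establishing propriety for the $M_h$ model}

\noindent{\bf Theorem 2} \citep{gd}. In model $M_h$, give $\alpha$ and $\beta$ independent gamma priors with shapes $a,b>0$ and the same scale. The uniform prior yields a proper posterior for $N$ whenever $a>1$, and the scale prior does so for every $a>0$.

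\medskip
\noindent{\bf Proof.} The idea is that $Z_U\le\E[1/\mu]$. Appendix 6.2 gives the details.

\medskip
Formula (\ref{ZU}) is an equality, so it also yields a converse. The two theorems do not depend on this addition.

\medskip
\noindent{\bf Proposition 3.} In the setting of Theorem 2, if $a\le1$, then the uniform prior yields an improper posterior for every data set.

\medskip
\noindent{\bf Proof.} See Appendix 6.3.

\section{Conclusions}

The ratio $H/P^m$ is the probability of the observed histories given that these animals were caught, so it is at most one. Under the scale prior, with $m\ge1$, this bounded ratio is all that has to be integrated. The uniform prior contributes one more factor, $1/P$. Impropriety can therefore come only from parameter values at which animals are almost never caught.

In $M_0$ the data can rule out such values. Each recapture contributes a factor of order $p$ to $H/P^m$, so a single recapture cancels the factor $1/P$. With a uniform prior on $p$, one recapture is both necessary and sufficient.

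In $M_h$ the data cannot do this. When $\alpha$ is small and $\beta$ is fixed, few animals are ever caught, but those few may be caught repeatedly. Propriety under the uniform prior then depends on the hyperprior alone, and holds exactly when $a>1$. For example, exponential priors on $\alpha$ and $\beta$ with a common scale always give an improper posterior. \citet{gd} asked whether $b$ might enter the condition, and suggested that very little data is enough for propriety in either model. Proposition 3 shows that, for $M_h$, neither $b$ nor the data affects the answer.

\section{Discussion}

We close by comparing the two proofs.
\begin{enumerate}
\item \emph{What is removed.} The original proof of Theorem 1 splits a ratio of gamma functions into two factors and applies Stirling's formula to one of them. Quoting $\Gamma(x+s)/\Gamma(x)\sim x^s$ would shorten that proof, but would keep the asymptotic estimate as an input. The original proof of Theorem 2 adds termwise bounds on two products and then repeats the estimate. Here one series serves both models and both priors, and the proof of Theorem 2 never uses the explicit formulas for $P$ and $h_i$.

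\item \emph{What is gained.} For $m\ge1$, the bounds $Z_S\le1/m$ and $Z_U\le\E[1/P]$ use only the form (\ref{lik}) and the inequality $H\le P^m$. They therefore hold for any model with independent, identically distributed capture histories and any proper prior on $\theta$. In addition, for $m\ge1$ the posterior mean of $N$ under the scale prior equals $Z_U/Z_S$. It is infinite in exactly the cases where the uniform prior is improper \emph{a posteriori}.

\item \emph{What is bypassed.} The original proofs pass through pointwise decay rates for the posterior of $N$. These rates are not part of the two theorems, and our argument neither needs nor supplies them.
\end{enumerate}

\section{Acknowledgements}

Theorems 1 and 2 are due to \citet{gd}. Their proof of Theorem 2 also uses the beta distribution of $\alpha/(\alpha+\beta)$ and, in algebraic form, the inequality $\mu\le P$. The sources of the summation over $N$ are given in the Introduction.

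\section{Appendices}

\subsection{Proof of Theorem 1 (model $M_0$)}

\noindent{\bf Claim.} $Z_U<\infty$ if and only if $r+a>1$, and $Z_S<\infty$ if and only if $r+a>0$.

\medskip
\noindent{\bf Proof.} Here $H=p^n(1-p)^{Km-n}$ and $p\le P\le Kp$. By (\ref{ZU}), $Z_U$ lies between $K^{-(m+1)}$ and $1$ times
\[
\E\bigl[p^{\,r-1}(1-p)^{Km-n}\bigr]=\frac1{B(a,b)}\int_0^1p^{\,r+a-2}(1-p)^{Km-n+b-1}\,dp .
\]
Since $Km-n+b>0$, this integral is finite if and only if $r+a>1$.

For the scale prior, both sides of the equivalence always hold: $Z_S<\infty$ by (\ref{ZS}), and $r+a>0$ because $r\ge0$ and $a>0$. \hfill$\square$

\subsection{Proof of Theorem 2 (model $M_h$)}

\noindent{\bf Claim.} $Z_U<\infty$ if $a>1$, and $Z_S<\infty$ for every $a>0$.

\medskip
\noindent{\bf Proof.} The second assertion is (\ref{ZS}). For the first, let $a>1$. By (\ref{ZU}), (\ref{ineq}) and $\mu\sim\mathrm{Beta}(a,b)$,
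\[
Z_U\le\E\Bigl[\frac1P\Bigr]\le\E\Bigl[\frac1\mu\Bigr]=\frac{a+b-1}{a-1}<\infty. \tag*{$\square$}
\]

\subsection{Proof of Proposition 3 (the converse for $M_h$)}

\noindent{\bf Claim.} $Z_U=\infty$ if $a\le1$.

\medskip
\noindent{\bf Proof.} Consider the rectangle $0<\alpha<1<\beta<2$. Since $y_i\ge1$, the numerator $(\alpha)_{y_i}(\beta)_{K-y_i}$ of $h_i$ contains the factor $\alpha$, and its other factors are at least $1$. The denominator is at most $(3)_K$. So $h_i\ge\alpha/(3)_K$. Also $P\le K\mu\le K\alpha$. On this rectangle, therefore,
\[
\frac H{P^{m+1}}\ge\frac1{\bigl((3)_K\bigr)^m\,K^{m+1}}\cdot\frac1\alpha ,
\]
and the prior density is at least a positive constant times $\alpha^{a-1}$. By (\ref{ZU}), $Z_U$ is at least a positive constant times $\int_0^1\alpha^{a-2}\,d\alpha$, which is infinite when $a\le1$. \hfill$\square$

\end{document}
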